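# Optimal Regret Transfer from Noisy Labels without Inverting or Knowing the Noise Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to learn under class-conditional label noise is to fit an ordinary class probability model to the noisy data and correct it afterwards. Zhang, Lee and Agarwal (2021) proved that if the noise matrix $C$ is known and invertible, logistic regret $\epsilon$ on the noisy distribution gives clean regret $O(\|C^{-1}\|_2\sqrt\epsilon)$. We remove both assumptions and identify the right dependence on $C$. For a known matrix of any shape and rank, a tuning-free projection step has regret at most $\sqrt2\,\Gamma_C(\epsilon)$, where $\Gamma_C$ is an explicit bias–variance functional. For the 0-1 loss, no post-processing method can guarantee less than $\Gamma_C(\epsilon)/15$, whatever $C$, $\epsilon$ and the number of classes. Matrix inversion can be worse by an unbounded factor. When $C$ is unknown and a fraction $\tau$ of each class consists of anchor points, we give a method based on convex programming whose 0-1 regret is $O(\Gamma_C(\epsilon/\tau))$. This holds for $\epsilon$ below an explicit threshold, and up to the unavoidable naming of the classes. A second lower bound shows that the factor $1/\tau$ is necessary whenever the noise is non-negligible. Training is unchanged throughout.

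## 1. Introduction

Training labels are often unreliable. The class-conditional noise (CCN) model describes their corruption by a stochastic matrix $C$, whose $y$-th row is the distribution of the observed label when the true label is $y$. One can correct for $C$ inside the training loss (Natarajan et al., 2013; Patrini et al., 2017; van Rooyen & Williamson, 2017). Zhang, Lee and Agarwal (2021) showed that the correction can wait until prediction time. They run a standard class probability estimation (CPE) method on the noisy sample, multiply its output by $(C^\top)^{-1}$, and predict accordingly. For a loss matrix with columns $\ell_a$ and a model with logistic regret $\epsilon$, their main theorem gives

$$
\text{clean regret}\ \le\ 2\max_a\|\ell_a\|_2\,\|C^{-1}\|_2\,\sqrt{2\epsilon}. \tag{1}
$$

This bound requires $C$ to be known and invertible, and it suggests that the smallest singular value of $C$ measures the difficulty of the problem.

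In this paper we show that a different quantity, $\Gamma_C(\epsilon)$, is the correct measure. It is defined for every noise matrix. For the 0-1 loss it equals the best possible regret transfer bound up to an absolute constant, and it is attained by projecting the model's output onto the convex hull of the rows of $C$. A sharper analysis of inversion would not suffice. We give a family of invertible matrices on which projection has regret at most $31\epsilon^{1/4}$, while inversion has regret $1$ at arbitrarily small $\epsilon$.

We then prove a transfer bound in which $C$ is unknown. It assumes anchor points, but no diagonal dominance, no invertibility and no pointwise accuracy of the model. The cost of not knowing $C$ is that $\epsilon$ becomes $\epsilon/\tau$, where $\tau$ is the fraction of anchors in each class. Zhang et al. (2021) asked whether general noise matrices can be estimated reliably from anchor points. Our method does this for every invertible $C$, up to the order of its rows, with error controlled by the CPE regret.

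**Relationship with previous work on regret transfer.** The binary case of (1) goes back to Menon et al. (2015). Bao and Takatsu (2025) extended the analysis of inversion to strictly proper losses. For the 0-1 loss and forward-corrected training, Zhang, Wang and Scott (2022) proved

$$
\text{clean regret}\ \le\ \|C^{-1}\|_\infty\sqrt{2\epsilon}. \tag{2}
$$

The same norm appears in the bounds of Zhang and Agarwal (2024), which also have an additive term for the error of a supplied estimate of $C^{-1}$. All these results need an invertible matrix. In that case our bound is never larger than (1) or (2), and it can be smaller than both by an unbounded factor.

Projections and Bregman geometry have been used in calibration analyses of structured prediction (Blondel, 2019; Nowak-Vila et al., 2019). Our lower bounds adapt the duality between bias–variance tradeoffs and two-point testing from the estimation of linear functionals (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019).

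**Relationship with previous work on unknown noise.** Recovery of mixture components up to permutation is known from Katz-Samuels et al. (2019). Li et al. (2021) identify $C$ by changing the training objective. De Juan et al. (2026) obtain finite-sample guarantees for estimating $C$ through selective classification, and Reeve and Kabán (2019) give minimax rates for nonparametric binary problems. Our aim is a transfer bound for an arbitrary trained model, with sharp dependence on $C$. We borrow the "robust loner" test of Arora, Ge and Moitra (2012), and the idea of representing data points by other data points (Bittorf et al., 2012). Those analyses assume that every point is accurate, whereas a regret bound controls only the average error.

**Organization.** Section 2 sets up the problem and Section 3 describes the projection method. Section 4 gives upper and lower bounds for known $C$, and Section 5 treats unknown $C$. Section 6 compares the bounds on examples. Proofs are in the supplementary material.

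**Notation.** We write $\Delta_n$ for the probability simplex, $e_y$ for a standard basis vector, and $\operatorname{osc}(v)=\max_y v_y-\min_y v_y$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The distance from $P$ to a set $K$ is $H(P,K)$, which is infinite if $K$ is empty.

## 2. Preliminaries

Let $D$ be a distribution on $\mathcal X\times[n]$, $n\ge2$, with marginal $\mu$ and class probability function $\eta:\mathcal X\to\Delta_n$. The noisy label takes values in $[\tilde n]$ and is generated by a row-stochastic matrix $C\in[0,1]^{n\times\tilde n}$, with rows $C_y\in\Delta_{\tilde n}$. Its class probability function is $\tilde\eta=C^\top\eta$.

The target loss is a matrix $L\in[0,\ell_{\max}]^{n\times k}$ with distinct columns $\ell_1,\dots,\ell_k$. For the 0-1 loss, $k=n$ and $\ell_a-\ell_b=e_b-e_a$. A classifier $h:\mathcal X\to[k]$ and a CPE model $\hat q:\mathcal X\to\Delta_{\tilde n}$ have regrets

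$$
\operatorname{regret}^L[h]=\mathbf E\max_b\langle\eta(X),\ell_{h(X)}-\ell_b\rangle,
\qquad
\operatorname{regret}^{\log}[\hat q]=\mathbf E\,\mathrm{KL}\big(\tilde\eta(X)\,\|\,\hat q(X)\big).
$$

The second quantity is the excess multiclass logistic risk on the noisy distribution.

We use the standard facts that $H$ is a metric, that $H^2$ is jointly convex, and that

$$
\tfrac12\|P-Q\|_1\le H(P,Q)\le\sqrt2,\qquad H^2(P,Q)\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q).
$$

Call a prediction *essential* if it is the unique minimizer of $\langle z,\ell_a\rangle$ for some $z\in\Delta_n$. The points with a unique minimizer are dense, so every $p\in\Delta_n$ has an essential minimizer.

## 3. Projected Plug-in Method

The vector $\tilde\eta(x)$ lies in the polytope $C^\top\Delta_n$, but its estimate need not. Inversion can greatly amplify a small step outside the polytope. We therefore move the estimate back into it before predicting.

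> **Algorithm 1: Projected plug-in**
>
> **Inputs:** a trained CPE model $\hat q$, the noise matrix $C$, the loss matrix $L$.
>
> 1. Choose, measurably, $\hat p(x)\in\operatorname{argmin}_{p\in\Delta_n}\mathrm{KL}(C^\top p\,\|\,\hat q(x))$.
> 2. **Output** an essential prediction $\hat h(x)\in\operatorname{argmin}_a\langle\hat p(x),\ell_a\rangle$.

Step 1 is a convex program in $n$ variables. It has no tuning parameter and does not depend on $L$.

## 4. Regret Transfer Bounds and Optimality

### 4.1. Regret Transfer Bound for an Arbitrary Noise Matrix

To compare predictions $a$ and $b$ using noisy labels, we want a function $g$ of the noisy label whose conditional mean $Cg$ is close to $\ell_a-\ell_b$. Inversion insists on equality. The following quantity allows some bias in exchange for a smaller second moment.

**Definition 1.** For $g\in\mathbb R^{\tilde n}$ let $\|g\|_C=\max_y\big(\sum_jC_{yj}g_j^2\big)^{1/2}$. Define

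$$
\Gamma_C(\epsilon)=\max_{a,b\in[k]}\ \inf_{g\in\mathbb R^{\tilde n}}\Big\{\operatorname{osc}(\ell_a-\ell_b-Cg)+\sqrt{2\epsilon}\,\|g\|_C\Big\}.
$$

Each infimum is a second-order cone program.

**Theorem 2.** *For all $C$, $L$, $D$ and $\epsilon>0$, and every model with $\operatorname{regret}^{\log}[\hat q]\le\epsilon$, Algorithm 1 satisfies*

$$
\operatorname{regret}^L[\hat h]\le\sqrt2\,\Gamma_C(\epsilon).
$$

*If $C$ is invertible, it also satisfies $\operatorname{regret}^L[\hat h]\le\kappa\sqrt{2\epsilon}$, where $\kappa=\max_{a,b}\|C^{-1}(\ell_a-\ell_b)\|_C$.*

Since $\|g\|_C\le\|g\|_\infty\le\|g\|_2$, the second bound is at most (1), and for the 0-1 loss it is at most (2).

Zhang et al. (2021) also treat $s$-strongly proper losses, for which surrogate regret $\epsilon$ implies $\mathbf E\|\hat q-\tilde\eta\|_2^2\le2\epsilon/s$. Theorem 2 holds for these losses too, with Euclidean projection in Step 1 and $\|g\|_2/\sqrt s$ in place of $\|g\|_C$ (see Appendix A).

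### 4.2. Optimality

A *post-processing method* is any procedure, possibly randomized, that builds a classifier from $\hat q$, $\mu$, $C$, $L$ and $\epsilon$.

**Theorem 3.** *Let $L$ be the 0-1 loss. For every $C$ and $\epsilon>0$ there are two distributions with the same marginal, and one model with logistic regret at most $\epsilon$ under both, such that every post-processing method has expected regret at least $\Gamma_C(\epsilon)/15$ under one of them.*

Algorithm 1 is therefore within a factor $15\sqrt2<22$ of the best possible guarantee, simultaneously for all $n$, $C$ and $\epsilon$.

For general losses it has an exact optimality property. Call a rule $d:\Delta_{\tilde n}\to[k]$ *consistent* if $d(C^\top p)$ minimizes $\langle p,\ell_a\rangle$ for every $p\in\Delta_n$. The inversion rule is an example.

**Theorem 4.** *Fix $C$, $L$ and $D$, and let $\varphi$ be nondecreasing and right-continuous. Suppose some consistent rule $d$ satisfies $\operatorname{regret}^L[d\circ\hat q]\le\varphi(\operatorname{regret}^{\log}[\hat q])$ for all models $\hat q$. Then Algorithm 1 satisfies the same bound.*

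The function $\varphi$ may depend on $D$. Algorithm 1 thus inherits, for example, every faster transfer rate that a consistent rule enjoys under a margin condition.

## 5. Regret Transfer When the Noise Matrix Is Unknown

We now give the method the model and unlabeled instances, but not $C$. We use a quantitative form of the anchor point assumption of Zhang et al. (2021).

**(A)** There are known positive numbers $\alpha_1,\dots,\alpha_n$ and $\tau$ such that, for every $y$,

$$
\mu\{x:\eta(x)=e_y\}\ \ge\ \alpha_y\ \ge\ \tau\,\mathbf P(Y=y).
$$

Write $\alpha=\min_y\alpha_y$. Summing over $y$ shows that $\tau\le1$. Invertibility is replaced by positivity of

$$
\gamma(C)=\min\big\{H(C^\top p,C^\top p'):\ p,p'\in\Delta_n,\ \|p-p'\|_\infty\ge\tfrac18\big\}.
$$

Every matrix with linearly independent rows has $\gamma(C)>0$.

### 5.1. Algorithm and Upper Bound

We first take $\mu$ to be supported on a pool $x_1,\dots,x_N$, with weights $\mu_i>0$, and write $q_i=\hat q(x_i)$. The algorithm discards isolated outputs and finds one group of nearly pure points for each class. It then expresses every output as a mixture of group members. Capacity constraints keep a few inaccurate points from being used too heavily, and a penalty favors the purest members of each group.

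> **Algorithm 2: Plug-in with unknown noise**
>
> **Inputs:** $(q_i,\mu_i)_{i\le N}$, $L$, $(\alpha_y)$, $\tau$, and a resolution $\theta>0$.
>
> 1. Call $i$ a *candidate* if $\sum_{j:H(q_i,q_j)\le2\theta}\mu_j\ge\alpha/2$. Let $K$ be the convex hull of the candidates' outputs.
> 2. For candidates $i,j$, write $j\succ i$ if $H(q_j,\frac12q_i+\frac12K)\le4\theta$. Call a candidate $i$ *extreme* if
> $$H\big(q_i,\operatorname{conv}\{q_j: j\text{ a candidate},\ j\not\succ i\}\big)>4\theta.$$
> Join extreme points $i,j$ if $i\succ j$ or $j\succ i$. Name the connected components $G_1,\dots,G_n$.
> 3. Let $K_y$ be the convex hull of the outputs in all groups other than $G_y$, and put $r_j=H(q_j,K_y)$ for $j\in G_y$. Let $\mathcal N_y$ be the set of probability vectors $\nu$ on $G_y$ with $\nu_j\le2\mu_j/\alpha_y$. Let $\hat\nu^y$ maximize $\sum_j\nu_jr_j$ over $\mathcal N_y$, with value $\hat R_y$. Put $\hat C_y=\sum_j\hat\nu^y_jq_j$, and $c_j=\max\{\hat R_y-r_j,0\}$ for $j\in G_y$.
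> 4. Consider row-stochastic matrices $W$ with rows indexed by $[N]$ and columns by $\bigcup_yG_y$. Writing $\lambda_j=\sum_i\mu_iW_{ij}$, minimize
> $$\sum_i\mu_iH^2\Big(q_i,\sum_jW_{ij}q_j\Big)+\Big(\sum_j\lambda_jc_j\Big)^2$$
> subject to $\lambda_j\le2\mu_j/\tau$ for all $j$ and $\lambda(G_y)\le\alpha_y/\tau$ for all $y$.
> 5. Put $\hat\eta_y(x_i)=\sum_{j\in G_y}W_{ij}$. **Output** $\hat h(x_i)\in\operatorname{argmin}_a\langle\hat\eta(x_i),\ell_a\rangle$.

The computation consists of $O(N^2)$ convex programs of polynomial size. Step 2 is the test of Arora et al. (2012), carried over to Hellinger distance.

**Theorem 5.** *Assume (A) and write $\gamma=\gamma(C)$. Let $\epsilon>0$ and suppose $\mathbf E\,H^2(\hat q(X),\tilde\eta(X))\le\epsilon$, which holds if $\operatorname{regret}^{\log}[\hat q]\le\epsilon$. Suppose also that*

$$
\sqrt{2\epsilon/\alpha}\ \le\ \theta\ <\ \gamma/10.
$$

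*Then Step 2 finds exactly $n$ groups, one for each class. When each group is named after its class,*

$$
\operatorname{regret}^L[\hat h]\le9\,\Gamma_C(\epsilon/\tau)+\frac{60\,\ell_{\max}}{\gamma}\sqrt{\epsilon/\tau},
\qquad
\tfrac12\|\hat C_y-C_y\|_1\le\frac{15}{\gamma}\sqrt{\epsilon/\alpha_y}\quad\text{for all }y.
$$

*For the 0-1 loss, $\operatorname{regret}^L[\hat h]\le700\,\Gamma_C(\epsilon/\tau)$.*

The constants have not been optimized. The resolution $\theta$ and the smallest anchor mass $\alpha$ appear in the hypothesis but not in the regret bound.

**Naming the groups.** Permuting the rows of $C$ together with the coordinates of $\eta$ leaves the noisy distribution unchanged. Every method therefore needs some side information to name the classes.

One sufficient condition, for square $C$, is that some $\Delta>0$ satisfies

$$
\sum_y(C_{yy}-C_{y\pi(y)})\ge\Delta\,|\{y:\pi(y)\ne y\}|\quad\text{for all permutations }\pi.
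$$

This follows from the sufficient condition in Theorem 5 of Zhang et al. (2021), namely that each diagonal entry is strictly the largest in its column. It also follows from the corresponding condition on rows. Under it, run Steps 1–3 with every $\alpha_y$ replaced by $\alpha$, which needs no names, and order the rows of $\hat C$ to maximize the trace. If $15\sqrt{\epsilon/\alpha}<\gamma\Delta/2$, each entry has error below $\Delta/2$, so the correct order is the unique maximizer.

**General marginals.** For arbitrary $\mu$, form the pool from the test instance and $N-1$ independent unlabeled instances, in random order. By multiplicative Chernoff bounds, the uniform distribution on the pool satisfies (A) and the error bound with parameters $(\alpha_y/2,\tau/4,2\epsilon)$, except with probability at most $(2n+1)e^{-N\min\{\alpha,\epsilon\}/8}$. By exchangeability, the expected regret at the test instance equals the expected regret on the pool.

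### 5.2. Necessity of the Factor $1/\tau$

**Theorem 6.** *Let $L$ be the 0-1 loss and let $C$ be arbitrary. Let $0<\tau\le1/6$, $0<\epsilon\le\tau/2$ and $u=\epsilon/\tau$. There are two problems $(D^+,C^+)$ and $(D^-,C^-)$, and one model $\hat q$, with the following properties.*

1. *The problems have the same finitely supported marginal, and satisfy (A) with the same $\tau$ and the same $\alpha_y\ge\tau/n$. The model has logistic regret at most $\epsilon$ in both.*
2. *For both signs, $\max_yH(C^\pm_y,C_y)\le\sqrt u/2$, $\ \Gamma_{C^\pm}(u)\le16\,\Gamma_C(u)$ and $\gamma(C^\pm)\ge\gamma(C)-\sqrt u$.*
3. *Every post-processing method that is not told which of $C^\pm$ is in force has, in one of the problems, expected regret at least*
$$\frac{\Gamma_C(u)-\sqrt{2u}}{120}.$$

The subtracted term is the noiseless value $\Gamma_I(u)=\sqrt{2u}$. When $u\le\gamma(C)^2/(800n)$, both problems satisfy the hypotheses of Theorem 5 with $\theta=\gamma(C)/20$. In this range, the 0-1 bound of Theorem 5 is optimal up to a constant near every matrix whose noise raises $\Gamma$ by a constant factor. The lower bound is not caused by naming: it holds even if the method is shown a correctly labeled anchor of every class.

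## 6. Examples

Table 1 compares the bounds for the 0-1 loss, with $J$ the all-ones matrix. In the first row, $C^{-1}$ multiplies $e_b-e_a$ by $1/\beta$, so $\kappa^2=(\beta+2(1-\beta)/n)/\beta^2$. In the second it multiplies $e_b-e_a$ by $-(n-1)$, so $\kappa^2\le2(n-1)$.

In the third row the labels form the cycle $\mathbb Z_n$, with $n\ge3$ odd. A label is kept with probability $1/2$ and moves to each neighbor with probability $1/4$.

*Table 1. Orders of the regret bounds.*

| Noise | Bound (1) | Bound (2) | Theorem 2 |
|---|---|---|---|
| Symmetric: $\beta I+(1-\beta)J/n$, with $1/n\le\beta\le1$ | $\sqrt{n\epsilon}/\beta$ | $\sqrt\epsilon/\beta$ | $\sqrt{\epsilon/\beta}$ |
| Complementary: $(J-I)/(n-1)$ | $n^{3/2}\sqrt\epsilon$ | $n\sqrt\epsilon$ | $\sqrt{n\epsilon}$ |
| Neighbors on a cycle | $n^{5/2}\sqrt\epsilon$ | $n^2\sqrt\epsilon$ | $\min\{n\sqrt\epsilon,\epsilon^{1/4}\}$ |

The last example separates the two prediction rules themselves.

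**Proposition 7.** *For neighbor noise on an odd cycle, $C$ is invertible, and Algorithm 1 has 0-1 regret at most $31\epsilon^{1/4}$ whenever the logistic regret is at most $\epsilon$. In contrast, there are a distribution and a model with logistic regret below $1/(n-1)$ for which the inversion rule has regret $1$.*

## 7. Conclusion

For the 0-1 loss, the best regret transfer available from an unmodified logistic model is of order $\Gamma_C(\epsilon)$, and projection attains it for every noise matrix. With anchor points, knowledge of the matrix can be dropped at the price of replacing $\epsilon$ by $\epsilon/\tau$.

Our lower bounds concern post-processing and are not statements about sample complexity. For unknown $C$, we have not determined the optimal transfer when $\epsilon$ exceeds the order of $\alpha\gamma^2$, or when the noise is so weak that $\Gamma_C$ is close to $\Gamma_I$.

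# Supplementary Material

Throughout, $\Gamma=\Gamma_C$. By its definition, $\Gamma$ is nondecreasing and $\Gamma(cu)\le\sqrt c\,\Gamma(u)$ for $c\ge1$. Hence $\Gamma(z)\le\Gamma(u)\sqrt{1+z/u}$ for $z\ge0$ and $u>0$. By Jensen's inequality, every random variable $Z\ge0$ with finite mean satisfies

$$
\mathbf E\,\Gamma(Z)\le\Gamma(u)\sqrt{1+\mathbf EZ/u}. \tag{3}
$$

## A. Proof of Theorem 2

**Lemma 8.** *Let $p,p'\in\Delta_n$, $P=C^\top p$ and $Q=C^\top p'$. For all $a,b$,*

$$
\langle p-p',\ell_a-\ell_b\rangle\le\Gamma\big(\min\{\mathrm{KL}(P\|Q),\,2H^2(P,Q)\}\big).
$$

*Proof.* For every $g$,

$$
\langle p-p',\ell_a-\ell_b\rangle\le\operatorname{osc}(\ell_a-\ell_b-Cg)+\langle P-Q,g\rangle.
$$

Every $M\in C^\top\Delta_n$ has $\sum_jM_jg_j^2\le\|g\|_C^2$. Factoring $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and applying Cauchy–Schwarz gives $\langle P-Q,g\rangle\le2H(P,Q)\|g\|_C$.

If $\mathrm{KL}(P\|Q)$ is finite, put $M^t=Q+t(P-Q)$, which lies in $C^\top\Delta_n$. Apply Taylor's formula to $t\mapsto\mathrm{KL}(M^t\|Q)$, and then Cauchy–Schwarz:

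$$
\|g\|_C^2\,\mathrm{KL}(P\|Q)=\|g\|_C^2\int_0^1(1-t)\sum_{j:Q_j>0}\frac{(P_j-Q_j)^2}{M^t_j}\,dt\ \ge\ \tfrac12\langle P-Q,g\rangle^2.
$$

Insert the smaller of the two bounds and take the infimum over $g$. ∎

We use the Pythagorean inequality (Csiszár, 1975). It states that if $Q$ minimizes $\mathrm{KL}(\cdot\|q)$ over a closed convex set and the minimum is finite, then $\mathrm{KL}(P\|q)\ge\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|q)$ for every $P$ in the set. It gives

$$
\mathrm{KL}\big(\tilde\eta(x)\,\|\,C^\top\hat p(x)\big)\le Z(x):=\mathrm{KL}\big(\tilde\eta(x)\,\|\,\hat q(x)\big). \tag{4}
$$

Let $a=\hat h(x)$. For every $b$ we have $\langle\hat p(x),\ell_a-\ell_b\rangle\le0$, so Lemma 8 and (4) yield

$$
\langle\eta(x),\ell_a-\ell_b\rangle\le\langle\eta(x)-\hat p(x),\ell_a-\ell_b\rangle\le\Gamma(Z(x)).
$$

The first claim follows from (3) with $u=\epsilon$. If $C$ is invertible, the choice $g=C^{-1}(\ell_a-\ell_b)$ gives $\Gamma(z)\le\kappa\sqrt{2z}$, and Jensen's inequality gives the second claim. ∎

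For an $s$-strongly proper loss, take $Z=\frac s2\|\hat q-\tilde\eta\|_2^2$. Euclidean projection onto $C^\top\Delta_n$ does not increase the distance to $\tilde\eta$. Hence $\langle\tilde\eta-C^\top\hat p,g\rangle\le\sqrt{2Z}\,\|g\|_2/\sqrt s$, and the rest of the argument is unchanged.

## B. Proof of Theorem 3

**Lemma 9.** *For the 0-1 loss and $u>0$, there are classes $a\ne b$, vectors $p,p',w\in\Delta_n$, and numbers $f_{yj}$ with $\sum_jC_{yj}f_{yj}^2\le1$ for every $y$, such that*

$$
\langle p-p',e_b-e_a\rangle=\Gamma(u),\qquad C^\top(p-p')=\sqrt{2u}\,\xi,\quad\text{where }\xi_j=\sum_yw_yC_{yj}f_{yj}.
$$

*Proof.* Choose $a\ne b$ attaining the maximum in Definition 1. Let $E$ be the convex hull of the $n$ compact convex sets

$$
\Big\{(C_{yj}f_j)_j:\ \sum_jC_{yj}f_j^2\le1\Big\},\qquad y\in[n].
$$

Then $E$ is compact, its elements have the stated form, and $\|g\|_C=\max_{\xi\in E}\langle\xi,g\rangle$. Also $\operatorname{osc}(v)=\max_{p,p'\in\Delta_n}\langle p-p',v\rangle$. Therefore

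$$
\Gamma(u)=\inf_g\max_{p,p',\xi}\Big\{\langle p-p',e_b-e_a\rangle+\big\langle\sqrt{2u}\,\xi-C^\top(p-p'),\,g\big\rangle\Big\}.
$$

The expression is affine in $g$ and affine in $(p,p',\xi)$, and the maximum is over a compact convex set. The minimax theorem (Sion, 1958) lets us exchange the two operations. The infimum over $g$ is then $-\infty$ unless $C^\top(p-p')=\sqrt{2u}\,\xi$. ∎

We also need a two-point inequality. Suppose $p^\pm\in\Delta_n$ have a midpoint $\bar p$ whose largest coordinate is attained at both $a$ and $b$. Averaged over the two signs, the 0-1 regret of any prediction $y$ is

$$
\tfrac12(\max p^++\max p^-)-\bar p_y\ \ge\ \tfrac12(p^+_b-\bar p_b)+\tfrac12(p^-_a-\bar p_a)=\tfrac14\langle p^+-p^-,e_b-e_a\rangle. \tag{5}
$$

Apply Lemma 9 with $u=\epsilon$. The vector $(p+p')/2+w/4$ has total mass $5/4$. Add a nonnegative vector $z$, supported on $\{a,b\}$, that raises both of these coordinates to $5/4$. The new total mass $S$ lies in $[5/2,15/4]$. Put

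$$
p^+=\frac{p+w/4+z}{S},\qquad p^-=\frac{p'+w/4+z}{S},\qquad q=C^\top\bar p.
$$

Then $\bar p$ is maximal at $a$ and $b$, and

$$
\langle p^+-p^-,e_b-e_a\rangle\ge\tfrac4{15}\Gamma(\epsilon). \tag{6}
$$

Cauchy–Schwarz gives $\xi_j^2\le(C^\top w)_j\sum_yw_yC_{yj}f_{yj}^2$. Hence $\sum_j\xi_j^2/(C^\top w)_j\le1$, with $0/0=0$. Since $q\ge C^\top w/(4S)$ and $C^\top p^\pm-q=\pm\sqrt{2\epsilon}\,\xi/(2S)$,

$$
\mathrm{KL}(C^\top p^\pm\|q)\le\chi^2(C^\top p^\pm\|q)\le2\epsilon/S\le4\epsilon/5. \tag{7}
$$

Take a single instance, with clean probabilities $p^+$ or $p^-$ and model output $q$. The method receives the same input in both cases. By (5) and (6), its average regret is at least $\Gamma(\epsilon)/15$. ∎

The slack in (7) allows $q$ to be mixed with a little of the uniform distribution, so the theorem also holds for strictly positive (softmax) outputs. The constructions in Appendices E and F have similar slack.

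## C. Proof of Theorem 4

For each essential prediction $a$, fix $z^a\in\Delta_n$ at which $a$ is uniquely optimal. Given $\hat q$ and $t\in(0,1)$, define

$$
p_t(x)=(1-t)\hat p(x)+t\,z^{\hat h(x)},\qquad q_t=C^\top p_t.
$$

The prediction $\hat h(x)$ is uniquely optimal for $p_t(x)$, so consistency gives $d\circ q_t=\hat h$. Moreover $q_t\ge(1-t)C^\top\hat p$, so (4) gives

$$
\operatorname{regret}^{\log}[q_t]\le\operatorname{regret}^{\log}[\hat q]-\ln(1-t).
$$

Apply the assumed bound to $q_t$ and let $t\downarrow0$. ∎

## D. Proof of Theorem 5

Write $\eta^i=\eta(x_i)$, $\varepsilon_i=H(q_i,C^\top\eta^i)$ and $u=\epsilon/\tau\ge\epsilon$. Call $i$ *good* if $\varepsilon_i\le\theta$, and an *anchor* of class $y$ if $\eta^i=e_y$. The points that are not good have mass less than $\epsilon/\theta^2\le\alpha/2$.

**Part 1 (Candidates).** The good anchors of class $y$ have mass greater than $\alpha_y/2$, and their outputs are pairwise within $2\theta$. They are therefore all candidates.

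Every candidate has a good point within $2\theta$. So for each candidate $i$ we can fix $p^i\in\Delta_n$ with $H(q_i,C^\top p^i)\le3\theta$, taking $p^i=\eta^i$ when $i$ is good. Joint convexity of $H^2$ and the definition of $\gamma$ give three facts.

- **(F1)** A convex combination of candidates' outputs is within $3\theta$ of $C^\top p$, where $p$ is the same combination of the $p^i$.
- **(F2)** For a combination of good anchors, the same holds with $\theta$ in place of $3\theta$.
- **(F3)** If $H(C^\top p,C^\top p')\le10\theta$, then $\|p-p'\|_\infty<1/8$.

**Part 2 (Groups).** By (F1) and (F3),

$$
j\succ i\ \Longrightarrow\ \|p^j-\tfrac12p^i-\tfrac12p'\|_\infty<\tfrac18\ \text{ for some }p'\in\Delta_n. \tag{8}
$$

If $p^j_y\ge1/2$, then $p^j=\frac12e_y+\frac12p'$ for some $p'\in\Delta_n$. So (F2) gives

$$
p^j_y\ge\tfrac12\ \Longrightarrow\ j\succ i\ \text{ for every good anchor }i\text{ of class }y. \tag{9}
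$$

*Every good anchor is extreme.* Let $i$ be a good anchor of class $y$. By (9), all candidates $j\not\succ i$ have $p^j_y<1/2$. If $q_i$ were within $4\theta$ of their convex hull, (F1) would give a $p$ with $p_y<1/2$ and $H(C_y,C^\top p)\le8\theta$. This contradicts (F3).

*Every extreme point is nearly pure.* Let $i$ be extreme. By (F2), $q_i$ is within $4\theta$ of the convex hull of the good anchors' outputs. Hence some good anchor $j$, say of class $y$, satisfies $j\succ i$. Coordinate $y$ of (8) gives $1<\frac12p^i_y+\frac12+\frac18$, that is, $p^i_y>3/4$. Call this unique $y$ the *type* of $i$.

*The components are the types.* By (9), every extreme point of type $y$ is joined to the good anchors of class $y$. Conversely, suppose $j\succ i$, both are extreme, and $i$ has type $y$. Then (8) gives $p^j_y>\frac38-\frac18=\frac14$, so $j$ also has type $y$.

There are thus exactly $n$ groups, and $G_y$ contains all good anchors of class $y$.

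**Part 3 (The penalty measures impurity).** Let $R_y=H(C_y,K_y)$. By (F1), each point of $K_y$ is within $3\theta$ of some $C^\top p$ with $p_y<1/4$. Hence

$$
R_y\ge\gamma-3\theta>0.7\gamma>7\theta.
$$

For $y'\ne y$ we have $H(C_{y'},K_y)\le\theta$, because $G_{y'}$ contains a good anchor.

For $j\in G_y$, define the impurity $t_j=1-\eta^j_y$. The function $H^2(\cdot,K_y)$ is convex, since $H^2$ is jointly convex and $K_y$ is convex. Therefore

$$
H^2(C^\top\eta^j,K_y)\le(1-t_j)R_y^2+t_j\theta^2\le R_y^2\big(1-\tfrac{48}{49}t_j\big)\le R_y^2\big(1-\tfrac13t_j\big)^2.
$$

By the triangle inequality,

$$
r_j\le R_y(1-t_j/3)+\varepsilon_j\ \text{ for all }j\in G_y,\qquad r_j\ge R_y-\varepsilon_j\ \text{ for good anchors of class }y. \tag{10}
$$

Let $\delta_y=(2/\alpha_y)\sum_{j\in G_y}\mu_j\varepsilon_j^2$. Every $\nu\in\mathcal N_y$ satisfies $\sum_j\nu_j\varepsilon_j\le\sqrt{\delta_y}$. Let $\nu^y$ be $\mu$ conditioned on the good anchors of class $y$. It belongs to $\mathcal N_y$ by Part 1. Averaging the first inequality in (10) under $\hat\nu^y$, and the second under $\nu^y$, gives

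$$
|\hat R_y-R_y|\le\sqrt{\delta_y}.
$$

Combining this with (10), we obtain

$$
t_j\le\frac{30}{7\gamma}\big(c_j+\sqrt{\delta_y}+\varepsilon_j\big)\ \text{ for all }j\in G_y,\qquad c_j\le\sqrt{\delta_y}+\varepsilon_j\ \text{ for good anchors of class }y. \tag{11}
$$

The same averaging gives $\sum_j\hat\nu^y_jt_j\le6\sqrt{\delta_y}/R_y$. We also have $\frac12\|q_j-C_y\|_1\le\varepsilon_j+t_j$, $\gamma\le\sqrt2$ and $\delta_y\le2\epsilon/\alpha_y$. Hence

$$
\tfrac12\|\hat C_y-C_y\|_1\le\Big(1+\frac{60}{7\gamma}\Big)\sqrt{\delta_y}\le\frac{10\sqrt{\delta_y}}{\gamma}\le\frac{15}{\gamma}\sqrt{\epsilon/\alpha_y}.
$$

**Part 4 (The value of the program).** Write the objective in Step 4 as $F(W)^2+P(W)^2$, where $F(W)\ge0$ and $P(W)=\sum_j\lambda_jc_j$. For any feasible $W$, the vector $\lambda$ is a probability vector. The capacity constraints and the disjointness of the groups give

$$
\sum_j\lambda_j\varepsilon_j^2\le2u,\qquad\sum_y\lambda(G_y)\delta_y\le2u. \tag{12}
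$$

Put $\bar\eta^i=\sum_jW_{ij}\eta^j$. By joint convexity and (12),

$$
\sum_i\mu_iH^2\Big(\sum_jW_{ij}q_j,\ C^\top\bar\eta^i\Big)\le2u. \tag{13}
$$

Consider the matrix $W^*_{ij}=\eta^i_y\nu^y_j$ for $j\in G_y$. It has $\lambda_j=\mathbf P(Y=y)\nu^y_j$, so it is feasible by (A), and it has $\bar\eta^i=\eta^i$. By (13) and Minkowski's inequality, $F(W^*)\le(1+\sqrt2)\sqrt u$. By (11) and (12), $P(W^*)\le2\sqrt{2u}$. The optimal value is therefore at most $14u$, and the minimizer $W$ satisfies

$$
F(W)\le\sqrt{14u},\qquad P(W)\le\sqrt{14u}. \tag{14}
$$

**Part 5 (The regret).** Let $W$ be the minimizer and put $Z_i=2H^2(C^\top\eta^i,C^\top\bar\eta^i)$. By (13), (14) and Minkowski's inequality,

$$
\sum_i\mu_iZ_i\le2\big(1+\sqrt{14}+\sqrt2\big)^2u\le80u.
$$

The vector $\hat\eta(x_i)$ is obtained from $\bar\eta^i$ by replacing each $\eta^j$, $j\in G_y$, with $e_y$. Hence $\frac12\|\bar\eta^i-\hat\eta(x_i)\|_1\le\sum_jW_{ij}t_j$. For $a=\hat h(x_i)$ and any $b$, Lemma 8 now gives

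$$
\langle\eta^i,\ell_a-\ell_b\rangle\le\langle\eta^i-\hat\eta(x_i),\ell_a-\ell_b\rangle\le\Gamma(Z_i)+2\ell_{\max}\sum_jW_{ij}t_j.
$$

Average over $i$. By (3), the first term contributes at most $9\Gamma(u)$. For the second, (11), (12) and (14) give

$$
\sum_j\lambda_jt_j\le\frac{30}{7\gamma}\big(\sqrt{14}+2\sqrt2\big)\sqrt u\le\frac{30\sqrt u}{\gamma}.
$$

This proves the general bound.

For the 0-1 loss, take $p,p'$ attaining the minimum that defines $\gamma$. Their difference sums to zero, so $\operatorname{osc}(p-p')\ge1/8$, and Lemma 8 gives $\Gamma(2\gamma^2)\ge1/8$. If $u\le2\gamma^2$, the scaling property of $\Gamma$ yields $\sqrt u/\gamma\le8\sqrt2\,\Gamma(u)$, and $9+480\sqrt2<700$. Otherwise $\Gamma(u)\ge1/8$, and the claim holds because the regret is at most $1$. ∎

## E. Proof of Theorem 6

**The two noise matrices.** Apply Lemma 9 at $u$, and put $t=\sqrt{2u}\le1$. Write $f=f^+-f^-$ for the decomposition into positive and negative parts. For a nonnegative vector $z$ supported on $\{a,b\}$, define

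$$
M^+_{yj}=C_{yj}\big(p_y+3w_y+z_y+t\,w_yf^-_{yj}\big),\qquad
M^-_{yj}=C_{yj}\big(p'_y+3w_y+z_y+t\,w_yf^+_{yj}\big).
$$

By Lemma 9, these matrices have the same column sums, and hence the same total mass $S$. In each matrix the last term contributes between $0$ and $tw_y$ to the sum of row $y$.

When $z=0$, the average of the two row-sum vectors has total mass at most $5$. Choose $z$ to raise its coordinates $a$ and $b$ to $5$. Then $S\le15$.

Let $p^\pm$ be the row sums of $M^\pm$ divided by $S$. Let $C^\pm_y$ be the normalized $y$-th row of $M^\pm$, or $C_y$ if that row is zero. Then

$$
(C^+)^\top p^+=(C^-)^\top p^-=:q.
$$

The midpoint $\bar p$ of $p^\pm$ is maximal at $a$ and $b$, and

$$
S\,\langle p^+-p^-,e_b-e_a\rangle\ge\Gamma(u)-t(w_a+w_b)\ge\Gamma(u)-t. \tag{15}
$$

Each row $C^\pm_y$ is proportional to $(C_{yj}(1+v_j))_j$ for some $v$ with $0\le v_j\le t|f_{yj}|/3$. Taking moments under $C_y$,

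$$
\chi^2(C^\pm_y\|C_y)=\frac{\operatorname{Var}(v)}{(1+\mathbf Ev)^2}\le\frac{t^2}9<\frac u4. \tag{16}
$$

**Property 1.** For each $y$, take an anchor of class $y$ with mass $\alpha_y=2\tau\bar p_y+\tau/n$ and model output $C_y$. Add an instance $x_0$ with mass $1-3\tau\ge1/2$, clean probabilities $p^\pm$ and model output $q$. Since $\tau p^\pm_y\le2\tau\bar p_y\le\alpha_y$,

$$
\tau\,\mathbf P(Y=y)\le(1-3\tau)\alpha_y+\tau\alpha_y\le\alpha_y,
$$

so (A) holds. The model is exact at $x_0$ in both problems. By (16), its logistic regret is at most $3\tau u/4<\epsilon$.

**Property 2.** The bound on the rows follows from (16). By joint convexity, $H((C^\pm)^\top v,C^\top v)\le\sqrt u/2$ for every $v\in\Delta_n$, which gives the claim about $\gamma$.

Let $C'$ be either of $C^\pm$. Applying (6) and (7) to $C'$ at level $u$ gives $v^\pm\in\Delta_n$ with

$$
\operatorname{osc}(v^+-v^-)\ge\tfrac4{15}\Gamma_{C'}(u),\qquad H(C'^\top v^+,C'^\top v^-)\le2\sqrt u.
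$$

Hence $H(C^\top v^+,C^\top v^-)\le3\sqrt u$. Lemma 8 gives $\frac4{15}\Gamma_{C'}(u)\le\Gamma(18u)\le\sqrt{18}\,\Gamma(u)$, and so $\Gamma_{C'}(u)\le16\,\Gamma(u)$.

**Property 3.** We may assume $\Gamma(u)\ge t$. The marginal, the model and the $n$ labeled anchors are identical in the two problems. By (5) and (15), the instance $x_0$ contributes at least

$$
\frac12\cdot\frac14\cdot\frac{\Gamma(u)-t}{15}
$$

to the average of the two regrets. ∎

## F. Proof of Proposition 7

**The projected rule.** The matrix $C$ is circulant. For $m=0,\dots,n-1$, its eigenvalue at frequency $m$ is $\sin^2(\pi x_m)\ge4x_m^2$, where $x_m=|m/n-1/2|$. Since $n$ is odd, $x_m\ge1/(2n)$, so $C$ is invertible. For every $x>0$, at most $4nx$ frequencies have $x_m\le x$: there are none if $x<1/(2n)$, and at most $2nx+1$ otherwise.

For $\zeta>0$ and $b\in\mathbb Z_n$, define the real vector

$$
g^b_j=\frac1n\sum_{m:\,x_m\ge\zeta}\frac{\exp(2\pi\mathrm i\,m(j-b)/n)}{\sin^2(\pi x_m)}.
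$$

Then $\|Cg^b-e_b\|_\infty\le4\zeta$, and

$$
\|g^b\|_\infty\le\frac1{4n}\sum_{x_m\ge\zeta}x_m^{-2}\le\frac1{4n}\int_\zeta^\infty2x^{-3}\cdot4nx\,dx=\frac2\zeta.
$$

Using $g=g^b-g^a$ in Definition 1 gives $\Gamma(\epsilon)\le16\zeta+4\sqrt{2\epsilon}/\zeta$. With $\zeta=\epsilon^{1/4}$, Theorem 2 bounds the regret by $(16\sqrt2+8)\epsilon^{1/4}\le31\epsilon^{1/4}$.

**The inversion rule.** Direct multiplication shows that $C^{-1}$ is the symmetric circulant matrix with entry $(-1)^j(n-2j)$ at offset $j\in\{0,\dots,n-1\}$. Thus $\|C^{-1}\|_\infty$ is of order $n^2$ and $\kappa\le2n$. Together with $\|C^{-1}\|_2=1/\sin^2(\pi/(2n))$, this gives the last row of Table 1.

Take a single instance with $\eta=e_0$ and model output $q=(1-\frac1n)C_0+\frac1ne_1$. The logistic regret is at most $-\ln(1-\frac1n)<\frac1{n-1}$. The vector $(C^\top)^{-1}q$ has coordinate $0$ equal to $1/n$ and coordinate $1$ equal to $1$. The inversion rule therefore does not predict class $0$, and its regret is $1$. ∎
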